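# A sharp analysis of oversmoothing without mixing in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen, Wang and Jadbabaie explain oversmoothing in Graph Neural Networks (GNNs) by two effects that grow with depth: graph convolutions mix the classes, and they denoise each class. We determine how far this explanation extends beyond nearly regular graphs. On an irregular graph, later convolutions can bring back noise that earlier ones removed. We prove that if an odd number $m$ of mean aggregations reduces the node-averaged noise variance from $1$ to $v$, then on every graph it stays below $36\,v^{1/3+2/(3m)}$ at all greater depths. For each odd $m\ge3$ we construct graphs that attain this exponent. On these graphs a linear GNN is almost perfect at depth $m$ and almost at chance at depth $m+2$, although the class means have barely moved. We also give optimal bounds at infinite depth, in terms of the graph size, and for Personalized PageRank, where the exponent is $1/2$. Finally, we show that a large sustained rise in average variance requires a dense subgraph, in contrast with the conjecture that variance increases come from tree-like structure.

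## 1 Introduction

Graph Neural Networks (GNNs) classify a node by repeatedly averaging features over neighborhoods. Their accuracy often falls after a few layers, a phenomenon called *oversmoothing*. The first explanations concerned the limit of infinitely many layers [2, 3].

Wu et al. [1] gave a finite-depth explanation on the Contextual Stochastic Block Model (CSBM). Each convolution moves the class means together (the *mixing effect*) and reduces the variance of the feature noise (the *denoising effect*). Denoising soon saturates, and the later loss of accuracy is attributed to mixing.

This account needs denoising to be permanent. An appendix of [1] gives a small graph on which the variance is not monotone in depth, and conjectures that tree-like structure is the cause. The same paper lists degree heterogeneity as an open direction. We therefore ask:

> *How much of the denoising effect can additional graph convolutions undo?*
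>
> *When is mixing the only possible cause of oversmoothing?*

We call the return of removed noise the **renoising effect**, and we determine its worst-case size. Let $v_n$ be the node-averaged noise variance after $n$ convolutions, normalized so that $v_0=1$.

**The paper makes the following contributions:**

- We prove that $v_n\le 36\,v_m^{1/3+2/(3m)}$ for every graph, every odd $m$ and every $n\ge m$. The exponent is optimal for each $m$. At infinite depth the optimal exponent is $1/2+1/(2m)$, and a CSBM graph with one attached clique attains it.
- We find, up to a constant factor, the feature strength above which mixing is the only cause of oversmoothing. Below it, accuracy can fall from 99% at three layers to 51% at five layers on a graph with a single inter-class edge.
- We show that, apart from odd–even alternation, the variance can rise by a factor of order $\sqrt N$ on $N$ nodes and no more. On trees the factor is less than $6$.
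- We show that Personalized PageRank also renoises as its teleportation probability decreases, with optimal exponent $1/2$.

## 2 Additional Related Work

**Finite-depth analysis of GNNs.** Keriven [4] identified two competing effects of smoothing on latent-space random graphs. Later work on the CSBM treats corrected convolutions [5, 7], graph noise in polynomial GNNs [6], and the value of depth on sparse graphs [8]. These results concern particular random graph models.

**Variance on general graphs.** Closest to our setting, Chen et al. [9] study $v_n$, with self-loops, as the variance term in graph regression. They identify local structures that make it decay quickly or slowly. To our knowledge, the amount by which it can increase has not been determined before.

**Averaging dynamics and random walks.** Mean aggregation is the DeGroot dynamics of social learning [10]. Bullo et al. [11] show that on undirected graphs, if the population's average opinion is asymptotically accurate after one step, then it is so at later steps. We instead measure the noise in individual representations and compare two arbitrary depths. The number $v_n$ is also the probability that two independent random walks from a common uniform node collide at time $n$. Collisions have been studied on infinite graphs [12, 13].

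Three of our ingredients are classical. Attaching a clique follows the lollipop graph [14], the orientation argument in Appendix E adapts an eigenvalue bound of Hayes [15], and Appendix C uses the incidence graph of an affine plane.

## 3 Problem Setting and Main Results

We keep the features and the linear GNN of [1], but allow any graph. All proofs are in the Appendix.

### 3.1 Notations

Let $\mathcal G$ be an undirected, unweighted graph on $N$ nodes, none isolated. It has adjacency matrix $A$, degrees $d_i$, degree matrix $D$ and average degree $\bar d$. Put $P=D^{-1}A$ and write $P^n_{ij}$ for $(P^n)_{ij}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_j$ is a standard basis vector. Our upper bounds allow self-loops, and our examples have none.

### 3.2 Theoretical Analysis Framework

**Features and linear GNN.** In statements about classification, the nodes form two classes of equal size, with labels $y_i=\pm1$. The features are independent Gaussians with class means $\mu_1<\mu_2$ and variance $\sigma^2$. After an affine change of scale,
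$$X_i\sim\mathcal N(\gamma y_i,1),\qquad \gamma=\frac{\mu_2-\mu_1}{2\sigma}.$$
An $n$-layer linear GNN applies a linear classifier to $h^{(n)}=P^nX$.

**Mixing and denoising.** The fraction of the gap between the class means that survives $n$ layers is $M_n=\frac1N y^\top P^ny$. The variance of $h_i^{(n)}$ and its average over nodes are
$$v_n(i)=\sum_j(P^n_{ij})^2,\qquad v_n=\frac1N\sum_i v_n(i)=\frac1N\|P^n\|_F^2 .$$
Both lie in $[1/N,1]$. With these averages, the z-score of [1] is $\gamma M_n/\sqrt{v_n}$. Let $\mathcal E_n$ be the expected fraction of nodes misclassified by the sign of $h^{(n)}$.

**Lemma 1.** *On every graph, $\mathcal E_n\le 2(1-M_n)+2v_n/\gamma^2$. Moreover, $v_n\le (d_{\max}/d_{\min})\,v_m$ for all $n\ge m$.*

In the CSBM regime of [1], the degrees are within a constant factor of each other, so Lemma 1 limits renoising to a constant factor. Our bounds make no such assumption.

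### 3.3 Main Results

Define
$$\theta_m=\frac13+\frac{2}{3m},\qquad\text{so that}\quad \theta_1=1,\quad\theta_3=\tfrac59,\quad\theta_5=\tfrac7{15},\ \dots$$

**Theorem 1.** *For every graph, every odd $m$ and every $n\ge m$,*
$$v_n\le 36\,v_m^{\theta_m}.$$
*Consequently, $\mathcal E_n\le 2(1-M_n)+72\,v_m^{\theta_m}/\gamma^2$.*

If we regard $1/v_n$ as an effective sample size, then a GNN that has averaged $K$ samples at an odd depth always retains at least $K^{1/3}/36$ of them. Oddness is necessary: a star has $v_2=2/N$ and $v_3\ge1-1/N$.

Theorem 1 extends the explanation of [1] to all graphs when $\gamma^2\gg v_m^{\theta_m}$, since a substantial error after depth $m$ must then come from mixing. Controlling the noise at depth $m$ itself needs only $\gamma^2\gg v_m$. The next theorem shows that the explanation can fail throughout the range between these two conditions.

**Theorem 2.** *Fix an odd $m\ge3$ and $\varepsilon\in(0,1/4)$. There is $c=c(m,\varepsilon)>0$ with the following property. For arbitrarily small $\nu>0$, there are a depth $n'>m+2$ and arbitrarily large connected graphs, with exactly one edge between the classes, such that:*

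1. *$v_m\le\nu$ and $v_{n'}\le\nu$;*
2. *$v_{m+2}(i)\ge c\,\nu^{\theta_m}$ for at least $(1-\varepsilon)N$ nodes $i$;*
3. *$M_n\ge1-\varepsilon$ for all $n\le n'$.*

*Suppose also that $\nu/\varepsilon\le\gamma^2\le c\,\varepsilon^2\nu^{\theta_m}$. Then $\mathcal E_m,\mathcal E_{n'}\le4\varepsilon$. At depth $m+2$, with probability tending to one as $N\to\infty$, every linear classifier misclassifies at least $(\frac12-2\varepsilon)N$ nodes, even if it is fitted to all the labels.*

Parts 1 and 2 show that $\theta_m$ cannot be increased. The range of $\gamma$ is nonempty for small $\nu$ because $\theta_m<1$. The error is then small, near chance, and small again, so there need not be a single turning point in depth.

**Why a cube root?** The following intuition guides both proofs. Noise returns when the random walks from most nodes arrive together at a set of $H$ hubs, which gives variance about $1/H$. The nodes that feed these hubs reveal this in advance. Each has $H$ edges to the hubs, and needs some number $\delta\ge1$ of backward edges to receive the incoming walks. Its own walk steps backward with probability about $\delta/H$, lingers, and can land on a hub at step $m$. This creates variance about $\delta^2/H^3$ already at depth $m$. Reaching variance $v_m$ in only $m$ steps also requires $\delta\gtrsim v_m^{-1/m}$. Together these give $1/H\lesssim v_m^{\theta_m}$.

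The loss in Theorem 2 is temporary, so we next ask how much can be lost permanently. On a connected non-bipartite graph, $v_n$ converges to $v_\infty=\sum_jd_j^2/(\sum_jd_j)^2$ [1, Appendix K.2].

**Theorem 3.** *For every connected non-bipartite graph and every odd $m$,*
$$v_\infty\le v_m^{\frac12+\frac1{2m}} .$$
*Conversely, fix an odd $m\ge3$. Take a CSBM graph with $N_0$ nodes, a fixed ratio $p/q>1$ of edge probabilities, and $N_0(p+q)/2=N_0^{1/m}$. Attach by one edge a clique on $\lceil\sqrt{2|E|}\rceil$ new nodes, where $|E|$ is the number of existing edges. With high probability the clique has $o(N_0)$ nodes, $v_m=O(1/N)$, and $v_\infty=\Omega\big(v_m^{\frac12+\frac1{2m}}\big)$.*

We now turn to the structure that causes renoising. To exclude the alternation seen on a star, we compare $v_n$ with two consecutive depths. Let $a$ be the least integer such that the edges can be oriented with all out-degrees at most $a$. By Hakimi's theorem [16], $a$ is the largest ratio of edges to nodes in a subgraph, rounded up.

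**Theorem 4.** *For every graph and all $n>m\ge1$, with $\kappa=\min\{\bar d,N^{1/m}\}$,*
$$v_n\le\sqrt{N\,v_mv_{m+1}}\qquad\text{and}\qquad v_n\le a\left(\sqrt{v_m}+\sqrt{\kappa\,v_{m+1}}\right)^2 .$$
*Both bounds are attained up to constant factors by connected graphs with $\bar d=O(1)$ and $a=\Theta(\sqrt N)$.*

A tree has $a=1$ and $\bar d<2$, so $v_n<6\max\{v_m,v_{m+1}\}$. In general $\bar d\le2a$, so a rise by a factor $F$ over both depths forces $a\ge\sqrt{F/6}$.

This addresses the conjecture in [1, Appendix K.4] for the average variance. Large rises on trees are odd–even alternation, and large sustained rises require a dense subgraph. A single node of a tree can still renoise almost completely (Appendix G.1).

## 4 The effects of Personalized PageRank on renoising

Personalized PageRank (PPR) propagation [17] replaces $P^n$ by
$$R_\alpha=\alpha\big(I-(1-\alpha)P\big)^{-1}=\sum_{t\ge0}\alpha(1-\alpha)^tP^t .$$
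Here $1/\alpha$ plays the role of depth. Put $v^{\rm PPR}(\alpha)=\frac1N\|R_\alpha\|_F^2$.

**Theorem 5.** *For every graph and all $0<\beta\le\alpha\le1$,*
$$v^{\rm PPR}(\beta)\le4\sqrt{v^{\rm PPR}(\alpha)} .$$
*There are connected graphs and $\beta<\alpha$ with $v^{\rm PPR}(\alpha)=O(1/N)$ and $v^{\rm PPR}(\beta)=\Omega(1/\sqrt N)$.*

The graphs of Theorem 2 rely on walks passing through the hubs at a particular step. PPR averages over the number of steps, which improves the exponent from $1/3$ to $1/2$. It gives no protection against a small dense set that retains the walks. Symmetric normalization does not remove renoising either, once the scale of the signal is taken into account (Appendix G.2).

## 5 Discussion

On arbitrary graphs, the tradeoff between mixing and denoising is incomplete, and Theorems 1 and 2 measure what it omits. Renoising alone can destroy accuracy within two layers, but it always leaves at least about the cube root of the effective sample size. Since the class means stay apart in our examples, a diagnostic based on their distance would miss this failure.

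These are worst-case results, and we have not measured renoising on real data. Theorem 4 indicates that graphs with a dense core are the place to look. We also leave open whether $\kappa$ in that theorem can be replaced by an absolute constant.

## A Proof of Lemma 1

Throughout the Appendix, $\langle f,h\rangle_D=\sum_id_if_ih_i$. The operator $P$ is self-adjoint for this inner product, with spectrum in $[-1,1]$. Since all degrees are at least one,
$$\|P^tf\|\le\|P^tf\|_D\le\|f\|_D\qquad(t\ge0).\tag{1}$$

The numbers $1-y_i(P^ny)_i$ are nonnegative and have average $1-M_n$. Hence at most a fraction $2(1-M_n)$ of the nodes have $y_i(P^ny)_i<1/2$. By Chebyshev's inequality and the symmetry of the noise, any other node is misclassified with probability at most $2v_n(i)/\gamma^2$. This proves the first claim.

For the second, sum the inequalities $d_{\min}\|P^ne_j\|^2\le\|P^me_j\|_D^2\le d_{\max}\|P^me_j\|^2$ over $j$. ∎

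## B Proof of Theorem 1

### B.1 Auxiliary results

Let $\Gamma(j)$ be the set of neighbors of $j$. For a set $S$ of nodes, put $f_S=\sum_{l\in S}e_l/d_l$. Thus $Pe_j=f_{\Gamma(j)}$.

**Lemma 2.** *Let $m$ be odd, $S\subseteq\Gamma(j)$ and $t\ge(m-1)/2$. Then*
$$\|P^tf_S\|_D^2\le\sqrt{|S|}\;\|P^me_j\|.$$

*Proof.* By (1), self-adjointness, and the entrywise inequality $f_S\le Pe_j$,
$$\|P^tf_S\|_D^2\le\langle f_S,P^{m-1}f_S\rangle_D=\sum_{l\in S}(P^{m-1}f_S)_l\le\sum_{l\in S}(P^me_j)_l .$$
Now apply Cauchy–Schwarz. ∎

Take $S=\Gamma(j)$ and $t=(m-1)/2$. The left side of Lemma 2 is then $d_jP^{m+1}_{jj}$. Squaring, dividing by $d_j$ and summing gives
$$\sum_jd_j(P^{m+1}_{jj})^2\le Nv_m.\tag{2}$$

Define $g_j=P^2_{jj}$ and $b_j=\sum_iP_{ij}$. Then $b_j=d_jg_j$ and $\sum_jb_j=N$. By the spectral theorem, the numbers $P^t_{jj}$ are the moments of a probability measure on $[-1,1]$. Jensen's inequality gives $P^{m+1}_{jj}\ge g_j^{(m+1)/2}$, so (2) implies
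$$\sum_jb_jg_j^m\le Nv_m.\tag{3}$$

**Lemma 3.** *Let $m\ge3$ be odd, $n\ge m$, and $\eta,w>0$. Suppose a set $U$ of nodes satisfies $g_k\le\eta$ for all $k\in U$ and $\sum_{k\in U}b_k\le wN$. Then*
$$\frac1N\sum_{k\in U}b_k\,v_{n-1}(k)\le4\,(w\eta^2v_m)^{1/3}.$$

*Proof.* Fix $L>0$. Split $\Gamma(j)$ into the set $S_j$ of neighbors of degree at most $L$ and the set $T_j$ of the others. Then
$$P^{n-1}_{kj}=(P^{n-2}f_{S_j})_k+(P^{n-2}f_{T_j})_k .$$

*High degrees.* For every $k$, Jensen's inequality gives
$$\sum_j(P^{n-2}f_{T_j})_k^2\le\sum_lP^{n-2}_{kl}\sum_j(f_{T_j})_l^2=\sum_{l:\,d_l>L}\frac{P^{n-2}_{kl}}{d_l}\le\frac1L .$$

*Low degrees.* We have $\sum_j|S_j|=\sum_{l:\,d_l\le L}d_l\le NL$. Also $b_k\le\eta d_k$ on $U$, and $n-2\ge(m-1)/2$. Lemma 2 and Cauchy–Schwarz give
$$\sum_{k\in U}b_k\sum_j(P^{n-2}f_{S_j})_k^2\le\eta\sum_j\sqrt{|S_j|}\,\|P^me_j\|\le\eta N\sqrt{Lv_m}.$$

The quantity to be bounded is therefore at most $2w/L+2\eta\sqrt{Lv_m}$. Choose $L=\big(w^2/(\eta^2v_m)\big)^{1/3}$. ∎

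### B.2 Proof of the theorem

For $m=1$, let $f_i=1/d_i$. Jensen's inequality gives $v_n(i)\le(P^{n-1}f)_i$. Hence
$$Nv_n\le\langle f,P^{n-1}f\rangle_D\le\|f\|_D^2=Nv_1 .$$

Now let $m\ge3$. Jensen's inequality applied to the first step gives $v_n(i)\le\sum_kP_{ik}v_{n-1}(k)$, so
$$v_n\le\frac1N\sum_kb_kv_{n-1}(k).$$
Put $\tau=v_m^{1/m}$ and partition the nodes into
$$U_0=\{k:g_k\le\tau\},\qquad U_r=\{k:8^{r-1}\tau<g_k\le8^r\tau\}\quad(r\ge1).$$
By (3), for $r\ge1$,
$$\frac1N\sum_{k\in U_r}b_k\le8^{-m(r-1)}\le8^{-3(r-1)}.$$
Applying Lemma 3 to each part, with $w=1$ for $U_0$, yields
$$v_n\le4(\tau^2v_m)^{1/3}\Big(1+\sum_{r\ge1}2^{3-r}\Big)=36\,v_m^{\theta_m}.$$
The bound on $\mathcal E_n$ follows from Lemma 1. ∎

## C Proof of Theorem 2

### C.1 The construction

Choose an integer $s\ge2$ and set
$$\delta=s^3,\qquad H=s^{m+2},\qquad\nu=3s^{-3m},\qquad\Lambda=\lceil2/\varepsilon\rceil .$$
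Let $Q\ge\delta$ be a prime. All asymptotics in this appendix are for $Q\to\infty$ with the other parameters fixed.

In the plane $\mathbb F_Q^2$, consider the $\delta Q$ lines with slopes $0,\dots,\delta-1$. Each contains $Q$ points, each point lies on $\delta$ of them, and two of them share at most one point. An *arm* has layers $V_0,\dots,V_{m+2}$:

- Each of $V_1,V_3,\dots,V_m$ has one *line node* for each of these lines.
- Each of $V_2,V_4,\dots,V_{m-1}$ has $Q$ *connectors*, joined to all nodes of the two adjacent layers.
- $V_0$ has $\Lambda$ *point nodes* for each point, joined to $V_1$ by incidence.
- $V_{m+1}$ has one point node for each point, joined to $V_m$ by incidence.
- $V_{m+2}$ has $H$ *hubs*, joined to all of $V_{m+1}$.

Each class consists of $Q$ arms and a *pool* of $Q^3$ nodes joined to all hubs of that class. One further edge joins the two pools. The hubs and pools together form the *core*. The degrees are as follows.

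| Nodes | Degree |
|---|---|
| $V_0$ | $\delta$ |
| $V_1$ | $(\Lambda+1)Q$ |
| other line nodes | $2Q$ |
| connectors | $2\delta Q$ |
| $V_{m+1}$ | $\delta+H$ |
| hubs | $Q^2+Q^3$ |
| pool nodes | $QH$ or $QH+1$ |

The graph is connected and has $N=2(\Lambda+2)Q^3+O(Q^2)$ nodes. For large $Q$, the layers $V_0$ contain at least $(1-\varepsilon)N$ nodes. Line nodes, connectors and hubs form a fraction $O(1/Q)$.

### C.2 Means and variances

Let $(Y_t)$ be the random walk with transition matrix $P$. Each step crosses between the classes with probability at most $1/Q$. Hence $M_n\ge1-2n/Q$, which proves part 3 for any $n'$ independent of $Q$.

**Two estimates.** A step from the core leaves it with probability at most $1/Q$, and every core node has degree at least $Q$. A walk that visits the core before time $n$ either leaves it by time $n-1$ or is in it at time $n-1$. So for all nodes $i,j$,
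$$\mathbb P_i(\text{the core is visited before time }n,\ Y_n=j)\le n/Q.\tag{4}$$

For distinct line nodes $u,u'$ we have
$$P^2_{uu'}\le1/Q,\qquad P^2_{uu}\le1/\delta.\tag{5}$$
Indeed, at most a fraction $1/Q$ of the point nodes adjacent to $u$ are adjacent to $u'$, and a connector moves to $u'$ with probability at most $1/Q$. The second bound holds because all degrees are at least $\delta$.

**Depth $m$.** Start from a point node $i$. Walks that visit the core before time $m$ are covered by (4). Two kinds of walk remain.

*Walks that avoid the core through time $m$.* These are at line nodes at all odd times. Such a walk can end at $u$ only if $Y_1=Y_3=\dots=Y_m=u$, or if it moves in two steps from a different line node to $u$. By (5), the total probability is at most $A_{iu}\,\delta^{-(m+1)/2}+m/Q$.

*Walks that first reach the core at time $m$.* These start in $V_{m+1}$, since $V_0$ is at distance $m+2$ from the core. As $m\ge3$, their first step goes to $V_m$, which has probability at most $\delta/H$. Their last step selects a given hub of the same arm with probability at most $1/H$.

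Up to an additive error $2m/Q$, the entry $P^m_{ij}$ is therefore at most $\delta^{-(m+1)/2}$ on the $\delta$ line nodes adjacent to $i$, at most $\delta/H^2$ on the $H$ hubs of its arm, and zero elsewhere. The row sums to one, so
$$v_m(i)\le\delta^{-m}+\delta^2H^{-3}+O(1/Q)=2s^{-3m}+O(1/Q).$$
Pool nodes have $v_m(i)\le m/Q$ by (4), and the remaining nodes contribute $O(1/Q)$ to the average. Thus $v_m\le\nu$ for large $Q$.

**Depth $m+2$.** A walk from $i\in V_0$ advances one layer at each of its first $m+2$ steps with probability
$$\frac1{\Lambda+1}\cdot2^{-(m-1)}\cdot\frac H{H+\delta}\ \ge\ c_0:=\frac{2^{-m}}{\Lambda+1}.$$
It is then at one of $H$ hubs. By Cauchy–Schwarz,
$$v_{m+2}(i)\ge c_0^2/H=c_0^2(\nu/3)^{\theta_m}.$$
This proves part 2 with $c=c_0^2/3$.

**Depth $n'$.** From any node, the walk visits the core within $m+2$ steps with probability at least $c_0$. Choose $J$ with $(1-c_0)^J\le\nu/2$, and put $n'=J(m+2)+1$. By (4), every entry of $P^{n'}$ is at most $\nu/2+n'/Q$. Hence $v_{n'}\le\nu$ for large $Q$, which completes part 1.

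### C.3 Classification

Lemma 1 gives $\mathcal E_m,\mathcal E_{n'}\le4\varepsilon$.

For $i\in V_0$, all nodes within distance $m+2$ lie in the arm of $i$. So $h_i^{(m+2)}\sim\mathcal N(\gamma y_i,v_{m+2}(i))$, and different arms are independent.

Let $F_+$ and $F_-$ be the empirical distribution functions of these representations in the two classes. The classes are isomorphic, and $\gamma/\sqrt{v_{m+2}(i)}\le\varepsilon$ by part 2. Corresponding nodes therefore have laws at total variation distance at most $\varepsilon$. It follows that $\sup_x|\mathbb EF_+(x)-\mathbb EF_-(x)|\le\varepsilon$.

Each $F_\pm(x)$ is an average of $Q$ independent variables in $[0,1]$. Apply Chebyshev's inequality, with tolerance $\varepsilon/4$, at the $\lceil4/\varepsilon\rceil$-quantiles of the continuous distribution function $\mathbb EF_\pm$. By monotonicity, $\sup_x|F_\pm(x)-\mathbb EF_\pm(x)|\le\varepsilon/2$ with probability $1-O(1/Q)$.

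On this event, $\sup_x|F_+(x)-F_-(x)|\le2\varepsilon$. Every threshold rule, with either orientation, then misclassifies at least a fraction $\frac12-\varepsilon$ of the nodes in the layers $V_0$. Finally, $(1-\varepsilon)(\frac12-\varepsilon)\ge\frac12-2\varepsilon$. ∎

## D Proof of Theorem 3

### D.1 The upper bound

Let $\pi_j=d_j/(N\bar d)$, so that $v_\infty=\sum_j\pi_j^2$. Since $m+1$ is even, the spectral theorem gives $P^{m+1}_{jj}\ge\pi_j$. By (2) and Jensen's inequality,
$$v_m\ge\bar d\sum_j\pi_j^3\ge\bar d\,v_\infty^2 .$$
Also $\sum_j\pi_jg_j=1/\bar d$. So (3) and Jensen's inequality give
$$v_m\ge\bar d\sum_j\pi_jg_j^{m+1}\ge\bar d^{\,-m}.$$
Hence $v_\infty^2\le v_m/\bar d\le v_m^{1+1/m}$.

### D.2 Attaching a clique

**Lemma 4.** *Let $\mathcal G_0$ be a connected graph with $|E|$ edges and transition matrix $P_0$. Join a node $x$ of $\mathcal G_0$ by one edge to a clique on $k\ge3$ new nodes. In the resulting graph, for $t\ge1$,*
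$$\|P^t\|_F\le\|P_0^t\|_F+\sqrt2+\sum_{l<t}\|P_0^le_x\|+\frac tk .$$
*If $k^2\ge2|E|$, then $v_\infty\ge1/(9k)$.*

*Proof.* Let $xx'$ be the joining edge, and let $T$ be the transition matrix of the graph without it. A path that avoids this edge is at most as likely under $P$ as under $T$. Let $r_i$ be the probability that the walk from $i$ uses the edge within $t$ steps. Then $P^t\le T^t+B$ entrywise, where $B\ge0$ has row sums $r_i$. Hence
$$\|P^t\|_F\le\|T^t\|_F+\|r\|.$$

The clique block of $T^t$ has squared Frobenius norm $1+(k-1)^{1-2t}\le2$. Decomposing at the first crossing gives $r\le\sum_{l<t}T^l(e_x+e_{x'}/k)$, so
$$\|r\|\le\sum_{l<t}\|P_0^le_x\|+t/k.\tag{6}$$
This proves the first claim.

If $k^2\ge2|E|$, the degrees sum to at most $2k^2$. Thus $v_\infty\ge k(k-1)^2/(4k^4)\ge1/(9k)$. ∎

### D.3 The CSBM example

Put $\Delta=N_0^{1/m}$. We use the following facts from [1, Section 3.2, Corollary 1 and Lemma 6]. With high probability the CSBM graph is connected, its degrees lie in $[\Delta/2,3\Delta/2]$, and its adjacency matrix is within $C\sqrt\Delta$ of a rank-two matrix in spectral norm.

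On this event, all but two eigenvalues of its symmetrically normalized adjacency matrix $S_0$ have absolute value at most $2C/\sqrt\Delta$. Since degree ratios are at most $3$,
$$\|P_0^m\|_F^2\le3\|S_0^m\|_F^2\le3\big(2+N_0(4C^2/\Delta)^m\big)=O(1),\qquad\|P_0^le_x\|^2\le3 .$$
The clique has $k=\Theta\big(N_0^{1/2+1/(2m)}\big)=o(N_0)$ nodes. Lemma 4 gives $v_m=O(1/N)$ and $v_\infty=\Omega\big(N^{-1/2-1/(2m)}\big)$. ∎

## E Proof of Theorem 4

**The bound in terms of $N$.** Let $f=P^me_j$ and $h=Pf$. For $\tau>0$, define $\tilde f=(f-\tau)_+$ and $\tilde h=(h-\tau)_+$ entrywise. Since $P$ is stochastic, $\tilde h\le P\tilde f$. Using $A_{ik}\le1$ and $(x-\tau)_+\le x^2/(4\tau)$,
$$\|\tilde h\|_D^2\le\tilde h^\top A\tilde f\le\|\tilde h\|_1\|\tilde f\|_1\le\frac{\|h\|^2\|f\|^2}{16\tau^2}.$$
As $0\le h\le\tau+\tilde h$, inequality (1) gives
$$\|P^ne_j\|\le\tau\sqrt N+\frac{\|f\|\|h\|}{4\tau}.$$
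Optimizing over $\tau$ yields $\|P^ne_j\|^2\le\sqrt N\,\|P^me_j\|\,\|P^{m+1}e_j\|$. Sum over $j$ and apply Cauchy–Schwarz.

**The bound in terms of $a$.** Put $u_t=\frac1N\sum_j\|P^te_j\|_D^2$. Then $u_0=\bar d$ and $u_1=1$. By (1), $1/N\le v_n\le u_{m+1}$.

Self-adjointness and Cauchy–Schwarz give $u_t^2\le u_{t-1}u_{t+1}$, so the ratios $u_t/u_{t+1}$ are nonincreasing. Hence
$$u_m/u_{m+1}\le\bar d\qquad\text{and}\qquad(u_m/u_{m+1})^m\le u_1/u_{m+1}\le N.$$
That is, $u_m\le\kappa u_{m+1}$.

Orient the edges with out-degrees at most $a$. With $f$ and $h$ as above,
$$\|h\|_D^2=h^\top Af\le\sum_{i\to k}(f_ih_k+f_kh_i)\le\sqrt a\,\big(\|f\|\,\|h\|_D+\|f\|_D\|h\|\big).$$
Summing over $j$ and applying Cauchy–Schwarz gives
$$u_{m+1}\le\sqrt a\big(\sqrt{v_mu_{m+1}}+\sqrt{u_mv_{m+1}}\big)\le\sqrt{a\,u_{m+1}}\big(\sqrt{v_m}+\sqrt{\kappa v_{m+1}}\big).$$
The claim follows because $v_n\le u_{m+1}$.

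**Sharpness.** By [18], for all large even $N_0$ there is a 3-regular graph on $N_0$ nodes whose transition matrix has all eigenvalues but one in $[-\rho,\rho]$, where $\rho=0.95$. For this graph,
$$\|P_0^t\|_F\le1+\sqrt{N_0}\,\rho^t,\qquad\|P_0^le_x\|\le N_0^{-1/2}+\rho^l .$$
Attach a clique of size $k$ with $\sqrt{N_0}\le k\le N_0$. Lemma 4 gives an absolute constant $C$ such that
$$\|P^t\|_F\le C\big(1+\sqrt N\rho^t+t/\sqrt N\big)\qquad(t\ge0).\tag{7}$$
Take $k=\lceil\sqrt{3N_0}\rceil$ and $m=\lceil10\ln N\rceil$. Then $v_m,v_{m+1}=O(1/N)$, whereas $v_\infty=\Omega(N^{-1/2})$. This graph has $\bar d=O(1)$ and $(k-1)/2\le a\le k$. ∎

## F Proof of Theorem 5

An eigenvalue $x$ of $P$ corresponds to the eigenvalue $\big(x+(1-x)/\beta\big)^{-1}$ of $R_\beta$. This lies in $(0,1]$ and is nondecreasing in $\beta$. Writing $t_j=(R_\beta)_{jj}$, we obtain
$$t_j\le(R_\alpha)_{jj},\qquad\|R_\beta e_j\|^2\le\|R_\beta e_j\|_D^2\le d_jt_j .$$
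The nonnegative column $f=R_\beta e_j$ satisfies $f_i=(1-\beta)(Pf)_i$ for $i\ne j$, so its maximum is at $j$. Thus $(R_\beta)_{ij}\le t_j$ for all $i$.

Call $j$ *light* if $t_j\le2\alpha$, and *heavy* otherwise. The entries of $R_\beta$ sum to $N$, so the light columns contribute at most $2\alpha N$ to $\|R_\beta\|_F^2$.

For heavy $j$, the identity $(1-\alpha)PR_\alpha=R_\alpha-\alpha I$ gives $(PR_\alpha)_{jj}\ge t_j/2$. This entry is the average of $R_\alpha e_j$ over the $d_j$ neighbors of $j$, so $\|R_\alpha e_j\|^2\ge d_jt_j^2/4$. Therefore
$$\sum_i(R_\beta)_{ij}^3\le d_jt_j^2\le4\|R_\alpha e_j\|^2 .$$
By Cauchy–Schwarz between the first and third powers of the entries, the heavy columns contribute at most $\sqrt{N\cdot4Nv^{\rm PPR}(\alpha)}$.

Finally, $(R_\alpha)_{jj}\ge\alpha$ implies $v^{\rm PPR}(\alpha)\ge\alpha^2$. Hence
$$v^{\rm PPR}(\beta)\le2\alpha+2\sqrt{v^{\rm PPR}(\alpha)}\le4\sqrt{v^{\rm PPR}(\alpha)}.$$

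For sharpness, use the graph at the end of Appendix E with $\alpha=N^{-1/2}$. Summing (7) with weights $\alpha(1-\alpha)^t$ gives $\|R_\alpha\|_F=O(1)$. As $\beta\to0$, we have $v^{\rm PPR}(\beta)\to v_\infty=\Omega(N^{-1/2})$. ∎

## G Additional Results

### G.1 Single nodes

The average over nodes cannot be dropped from our upper bounds, even on trees. Fix $m\ge1$. Join the root $o$ of a complete $k$-ary tree of height $m+1$ to the center of a star with $L$ leaves.

Within $m+1$ steps, the walk from $o$ enters the star with probability at most $(m+1)/k$. Otherwise each step is taken from a node of degree $k+1$. Hence $v_m(o)$ and $v_{m+1}(o)$ are at most $(m+2)/k$.

Along odd depths, the probability of being at the center of the star converges to $(L+1)/|E|$, where $|E|$ is the number of edges. This tends to $1$ as $L\to\infty$, so $v_n(o)$ returns arbitrarily close to $1$.

### G.2 Symmetric graph convolution

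For $S=D^{-1/2}AD^{-1/2}$, the raw variance is nonincreasing in depth [1, Appendix K.3]. However, $S$ also rescales the signal. The variance relative to a constant signal is
$$\tilde v_n(i)=\frac{\sum_j(S^n_{ij})^2}{\big(\sum_jS^n_{ij}\big)^2}=\frac{\sum_j(P^n_{ij})^2/d_j}{\big(\sum_jP^n_{ij}/\sqrt{d_j}\big)^2}.$$

**Proposition 1.** *There are connected graphs and $m=O(\log N)$ such that 99% of the nodes satisfy $\tilde v_m(i)=O(1/N)$ and $\lim_n\tilde v_n(i)=\Omega(N^{-2/3})$.*

*Proof.* Use the graph of Appendix E with $k=\lceil N_0^{2/3}\rceil$ and $m=\lceil10\ln N\rceil$. Let $r_i$ be the crossing probability from Lemma 4 with $t=m$. All degrees are at least $3$, and those outside the clique are at most $4$. So for $i$ outside the clique,
$$\tilde v_m(i)\le\frac{4\,v_m(i)}{3(1-r_i)^2}.$$
By (6) and (7), $\|r\|=O(1)$ and $v_m=O(1/N)$. Markov's inequality gives the first claim. For every node, the limit equals $\sum_jd_j/(\sum_j\sqrt{d_j})^2=\Theta(N^{4/3}/N^2)$. ∎
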